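# A short proof of Engel's formula for optimal multileaf collimator field segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator in static mode delivers a nonnegative real $m\times n$ matrix as a nonnegative combination of segments. For a collimator without constraints between its leaf pairs, Engel proved a formula for the smallest total number of monitor units. We derive both halves of this formula from one chain of two inequalities. The chain holds for every segmentation, and it is tight in some row if inclusion–maximal segments are subtracted greedily. Checking tightness requires no calculation. We also show that Engel's largest–coefficient algorithm selects linearly independent segments, which lowers his bound of $mn+n-1$ steps to $mn$.

**Key words:** leaf sequencing, multileaf collimator, beam–on time, consecutive ones, greedy algorithm, IMRT

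## 1 Introduction

In intensity modulated radiotherapy, the fluence prescribed for a beam is recorded in a nonnegative matrix. A multileaf collimator (MLC) can expose one interval in each row at a time, so the matrix has to be assembled from several exposure patterns, the segments. The cost is measured by the total number of monitor units (TNMU) and by the number of segments (NS). Throughout, the leaves stand still during irradiation and different leaf pairs are independent. The main theorem of Engel [4] says that the smallest TNMU is found by adding up the increases along each row and taking the largest of these sums.

Several proofs are available. Engel obtains the lower bound from an alternating sum over the local extrema of a row. For the upper bound he removes segments one at a time and computes how the formula changes. The sweep technique of Bortfeld et al [3] moves all leaves in one direction; see Stein et al [10] for the dynamic case and Kamath et al [8] for a proof of optimality. Ahuja and Hamacher [1] use a network flow, and Baatar et al [2] count left and right leaf positions. Kalinowski [7] and Engelbeen and Fiorini [5] treat constrained versions by paths and potentials. The simplest earlier proof that we know combines the endpoint count with the sweep. We recall it in Section 4 for comparison.

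The proof in Section 2 borrows two ingredients: the endpoint count is the one underlying [1, 2], and the segments are of the kind Engel removes. Our contribution is the observation that inclusion–maximality alone forces equality in the count. Thus the formula need not be tracked through the algorithm, and no leaf trajectories need be constructed. We have not seen this argument in print. It works directly with real entries and relies on no cited result.

Section 3, which is not needed for the main theorem, applies it to Engel's method of reducing the NS.

## 2 Mathematical formulation and solution of the TNMU–segmentation problem

We use the terminology of [4] and write $[n]=\{1,\dots,n\}$ and $z^+=\max\{0,z\}$. A *segment* is an $m\times n$ matrix of zeros and ones in which the ones of each row occupy an interval, possibly empty. We identify a segment with the set of cells it *covers*, i.e. those containing a one. A *segmentation* of a nonnegative real $m\times n$ matrix $A$ is a finite sum

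$$A=\sum_k u_kS_k$$

with segments $S_k$, not necessarily distinct, and coefficients $u_k\ge 0$. Its *TNMU* is $U=\sum_k u_k$. All matrices are taken to vanish in columns $0$ and $n+1$. Put

$$d_{ij}=a_{ij}-a_{i,j-1},\qquad c_i(A)=\sum_{j=1}^{n}d_{ij}^+,\qquad c(A)=\max_{i\in[m]}c_i(A).$$

**Theorem 1** (Engel [4, Theorem 1]). *The smallest TNMU of a segmentation of a nonnegative real matrix $A$ is $c(A)$.*

*Proof.* Consider any segmentation and any row $i$. Let $x_j$ be the total coefficient of the segments whose $i$-th row reads $01$ in columns $j-1,j$, and let $y_j$ be the same for $10$. Then $d_{ij}=x_j-y_j$. A nonzero row of a segment contains $01$ exactly once, so

$$c_i(A)=\sum_{j=1}^n(x_j-y_j)^+\;\le\;\sum_{j=1}^n x_j\;\le\;U. \tag{1}$$

Thus $U\ge c(A)$. It remains to find, for $A\ne\boldsymbol O$, a segmentation and a row with equality throughout (1).

Take an inclusion–maximal segment among those covering only positive entries, and subtract the largest multiple of it that keeps the matrix nonnegative. Repeat with the remainder. Each step creates a new zero, so we reach $\boldsymbol O$ and obtain a segmentation. Since entries never increase, maximality gives:

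$$\textit{No chosen segment can be enlarged to a segment by a cell of a later one.} \tag{2}$$

Let $i$ be a nonzero row of the last segment. By (2), row $i$ is nonzero in every chosen segment, so the second inequality in (1) is an equality. If two chosen segments read $01$ and $10$ at the same place, each could be enlarged by a cell of the other, contrary to (2). Hence $x_j=0$ or $y_j=0$ for each $j$, and the first inequality is an equality too. □

Like Engel's construction, this one uses at most $mn$ segments, since each step creates a zero. Its coefficients are entries of the successive remainders, so they are integers if $A$ is integral.

For example, on a matrix from [9] the procedure gives

$$\begin{pmatrix}3&2&3\\2&5&1\end{pmatrix}=\begin{pmatrix}1&1&1\\1&1&1\end{pmatrix}+\begin{pmatrix}1&1&1\\1&1&0\end{pmatrix}+\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}+\begin{pmatrix}0&0&1\\0&1&0\end{pmatrix}+\begin{pmatrix}0&0&0\\0&1&0\end{pmatrix}.$$

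The last segment points to the second row, and indeed $U=5=c_2(A)$.

## 3 Reducing the number of segments

Call a segmentation of $A$ *optimal* if its TNMU is $c(A)$. As in [4], a pair $(u,S)$ of a number $u>0$ and a segment $S$ is *admissible* for $A$ if $A-uS$ is nonnegative and $c(A-uS)=c(A)-u$. To keep the NS low, Engel repeatedly subtracts an admissible pair whose coefficient has the largest possible value $u_{max}$.

**Lemma 2.** *Let $u>0$, let $S$ be a segment, and let $A-uS$ be nonnegative. Then $c(A-uS)\ge c(A)-u$, with equality iff $uS$ is a term of an optimal segmentation of $A$.*

*Proof.* By Theorem 1, the smallest TNMU of a segmentation of $A$ containing the term $uS$ is $u+c(A-uS)$, while the smallest TNMU overall is $c(A)$. □

We first determine $u_{max}$. The computation is a condensed form of Engel's [4, Lemmas 3–7 and Theorem 8]. Put $g_i=c(A)-c_i(A)$ and $b_i(\emptyset)=g_i$. For a nonempty interval $I=[l,r]\subseteq[n]$, let $\alpha=d_{il}^+$, $\beta=(-d_{i,r+1})^+$ and

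$$b_i(I)=\min\Big\{\min_{j\in I}a_{ij},\ \alpha+g_i,\ \beta+g_i,\ \frac{\alpha+\beta+g_i}{2}\Big\}.$$

**Theorem 3** (Engel). *Let $A\neq\boldsymbol O$ be nonnegative, let $u>0$, and let $S$ be the segment with row intervals $I_1,\dots,I_m$. Then $(u,S)$ is admissible iff $u\le b_i(I_i)$ for all $i$. Consequently*

$$u_{max}=\min_{i\in[m]}\ \max_I\ b_i(I).$$

*Proof.* The matrix $A-uS$ is nonnegative iff $u\le a_{ij}$ whenever $j\in I_i$. Assume this. By Lemma 2, the pair is admissible iff

$$c_i(A-uS)+u-c_i(A)\le g_i\qquad\text{for all } i. \tag{3}$$

For $I_i=\emptyset$ the left side is $u$. Let $I_i=[l,r]$ be nonempty. For nonnegative matrices we may add the vanishing term $j=n+1$ to the sum defining $c_i$. Only the terms $j=l$ and $j=r+1$ change, so the left side of (3) is

$$\big((d_{il}-u)^+-d_{il}^++u\big)+\big((d_{i,r+1}+u)^+-d_{i,r+1}^+\big)=(u-\alpha)^++(u-\beta)^+.$$

This equals $\max\{0,\,u-\alpha,\,u-\beta,\,2u-\alpha-\beta\}$. Since $g_i\ge0$, the criterion follows. The intervals of different rows can be chosen independently, which gives the formula for $u_{max}$. It is positive because an admissible pair exists by Theorem 1 and Lemma 2. □

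For $u=u_{max}$ and a particular choice of $S$, Engel [4, Theorem 9] states the bound $mn+n-1$ on the number of steps. The standard perturbation argument behind Carathéodory's theorem gives a sharper bound for every choice of $S$.

**Theorem 4.** *Start with a nonnegative real $m\times n$ matrix $A$. While the remainder is nonzero, subtract $uS$, where $(u,S)$ is admissible for the remainder and no $(u',S)$ with $u'>u$ is. Then the chosen segments are linearly independent, and the process yields an optimal segmentation in at most $mn$ steps. In particular, this holds if $u=u_{max}$ in every step.*

*Proof.* Let $(u_k,S_k)$ be the $k$-th pair and $A_k$ the remainder before step $k$. If $S_1,\dots,S_t$ are dependent, then $S_k=\sum_{h=k+1}^t\lambda_hS_h$ for some $k\le t$ and real numbers $\lambda_h$. By admissibility, the terms $u_kS_k,\dots,u_tS_t$ together with an optimal segmentation of $A_{t+1}$ form an optimal segmentation of $A_k$.

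Replace $u_k$ by $u_k+\varepsilon$, and $u_h$ by $u_h-\varepsilon\lambda_h$ for $k<h\le t$. For small $\varepsilon$ of either sign this is still a segmentation of $A_k$. Its TNMU is affine in $\varepsilon$ and minimal at $\varepsilon=0$, hence constant. By Lemma 2, $(u_k+\varepsilon,S_k)$ is admissible for $A_k$ for small $\varepsilon>0$, a contradiction.

So there are at most $mn$ steps, and by admissibility their coefficients sum to $c(A)$. □

For real matrices the bound $mn$ is best possible, because finitely many proper subspaces cannot cover the nonnegative orthant; this is the argument of [4, Theorem 2].

## 4 Comparison with earlier proofs

In the shortest form we know, the sweep proof runs as follows. One first proves the lower bound (1). One then forms the partial sums

$$P_{ij}=\sum_{h=1}^{j}d_{ih}^+,\qquad N_{ij}=\sum_{h=1}^{j}(-d_{ih})^+$$

and exposes cell $(i,j)$ at the times $t\in[N_{ij},P_{ij})$. Telescoping shows that the cell receives $a_{ij}$. Monotonicity of both sums in $j$ shows that the cells exposed at a given time form a segment, and that all exposure lies in $[0,c(A))$. Finally, the switching times of all rows are merged and sorted to obtain finitely many segments and their coefficients.

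| Proof | Lower bound | Why the output is a segmentation | Why its TNMU is $c(A)$ |
|---|---|---|---|
| Engel [4] | alternating sum over local extrema, identified with $c(A)$ by telescoping | each step creates a zero | update the differences and every $c_i$ in each step, then sum over the steps |
| Sweep | (1) | partial sums, telescoping, monotonicity, merging of switching times | all exposure lies in $[0,c(A))$ |
| Section 2 | (1) | each step creates a zero | maximality makes (1) tight |

Both earlier proofs return to the differences $d_{ij}$ for a second calculation once the lower bound is established. In Section 2, (1) is the only calculation, and optimality is read off from the sets $S_k$ without reference to the values of the coefficients. This is the sense in which the proof is simpler. The gain over [4] is considerable. The gain over the sweep, which is already short, is smaller, and we claim no advantage in running time.

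## 5 Concluding remarks

The proof of Theorem 1 does not need a linear order on the cells of a row. Replace each row by a rooted tree, intervals by connected or empty vertex sets, and the left neighbour by the parent, with value $0$ above the root. A nonempty connected set has exactly one vertex without a parent in the set, and it stays connected when an adjacent vertex is added. So (1) and both applications of (2) remain valid, and the formula holds for trees with the same proof.

On the other hand, the argument needs the freedom to enlarge one row of a segment regardless of the others. It therefore does not cover interleaf collision or tongue–and–groove constraints; for the former see [2, 5, 7]. Also, Theorem 4 only bounds the NS. Minimizing it for integer decompositions is strongly NP–hard even for one row [2].
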